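# THE NUMBER OF DIRECTIONAL DERIVATIVES NEEDED BY HIGH ORDER HALLEY TYPE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The high order Halley type directions of Kchouk and Dussault are built from $F(x)$, $\nabla F(x)$ and contractions $\nabla^mF(x)[v_1,\dots,v_m]$. We determine how many contractions a deterministic one-point method without memory needs in order to converge with order $p+1$. In dimension $n\ge 3p-4$, the minimum is exactly $\sum_{k=1}^{p-1}\lfloor (p-1)/k\rfloor$, and Halley type directions with a single factorization attain it. In every dimension, the minimum is $p\ln\min(n,p)+\mathcal O(p)$. These lower bounds allow arbitrary adaptive rules and free linear algebra, and they hold for gradients of smooth strongly convex functions. In large dimension, we also find the optimal schedule of Taylor mode sweeps along lines. Finally, again in large dimension, we prove that computing exactly the order $p$ extrapolation for a cubic objective takes $\Theta(p\log p)$ contractions.

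**AMS Subject Classification:** 49M15, 65H10, 65Y20

**Key Words:** Halley type directions, automatic differentiation, convergence order, lower bounds

## 1. Introduction

The methods of Newton, Halley and Chebyshev solve $F(x)=0$, where $F=\nabla f$, from derivatives taken at the current point. Kchouk and Dussault [11] placed them in two families of high order Halley type ("HoH") directions. Their cost analysis rests on the fact that automatic differentiation [8] delivers a vector $\nabla^mF(x)[v_1,\dots,v_m]$ without forming the tensor. We call this vector a *contraction of order $m$*. Chebyshev's method uses one contraction, and the quartic direction whose cost is detailed in [11] uses three. Continuing in the same way gives convergence order $p+1$ with $p(p-1)/2$ contractions.

This paper shows how far that count can be reduced. When $n\ge3p-4$, a one-point method of convergence order $p+1$ needs

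$$\boxed{\left\lfloor \frac{p-1}{m-1}\right\rfloor\ \text{contractions of order } m,\qquad m=2,\dots,p}$$

and a single sequence of HoH directions meets all these bounds. The total is about $p\ln p$.

We begin by recalling the directions and fixing the model. Section 3 constructs the optimal directions, and Section 4 proves the lower bounds. Section 5 treats the extrapolations. Some open questions close the paper.

## 2. Preliminaries

### 2.1. Halley Type Directions

Newton's direction is $d_N=-\nabla F(x)^{-1}F(x)$. A HoH direction $d$ of the first family of [11] satisfies

$$F(x)+\nabla F(x)d+\sum_{m=2}^{p}\frac1{m!}\nabla^mF(x)[d_{m,1},\dots,d_{m,m}]=0, \tag{1}$$

where the $d_{m,i}$ are linear combinations of earlier directions. In the second family, each $d_{m,1}$ is replaced by the unknown $d$. Related high order directions are studied in [12], and Taylor mode implementations in [17].

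### 2.2. Extrapolations

Let $x(z)=x+\sum_{i\ge1}h_iz^i$ be the formal solution of $F(x(z))=(1-z)F(x)$. Dussault's extrapolation of order $p$ [5] is

$$\hat d_p=h_1+\dots+h_p .$$

It is shown in [11] that $\hat d_2$ is Chebyshev's direction $d_C$, and that one more relation (1) gives $\hat d_3$.

### 2.3. One-Point Methods

Let $\mathcal F_n$ be the set of $f\in C^\infty(\mathbb R^n)$ with $\frac12I\preceq\nabla^2f\preceq2I$. We write $x^*$ for the minimizer of $f$.

**Definition 1.** A *method* receives $x$, $F(x)$ and $\nabla F(x)$. It asks for finitely many contractions at $x$, of any orders $m\ge2$, and returns a point $x^+$. The orders, the arguments, the decision to stop and the output are arbitrary deterministic functions of the data received so far. Nothing is kept from previous iterations.

The method has *convergence order $q$* if, for every $f\in\mathcal F_n$,
$$\|x^+-x^*\|=\mathcal O(\|x-x^*\|^q)\quad\text{as }x\to x^*,$$
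with a constant that may depend on $f$. For $p\ge2$, $K(n,p)$ is the least worst-case number of contractions among methods of convergence order $p+1$.

**Remark 1.** Both HoH families are covered, since a matrix $\nabla^mF(x)[\,\cdot\,,v_2,\dots,v_m]$ can be assembled from $n$ contractions. Evaluations at points other than $x$ are not covered.

By the results of Traub [18] and Woźniakowski [19], one-point iterations of convergence order $p+1$ need derivatives up to order $p$. In the scalar case this means $p-1$ contractions. We know of no earlier lower bound that is superlinear in $p$. For multipoint methods, Colbrook [3] proved the Kung–Traub conjecture, and Castro Marín [2] proved its analogue for systems. Those bounds force about $\log_2p$ evaluations.

## 3. Lazy Halley Type Directions

### 3.1. Notations

We put $M=p-1$, $h=x^*-x$, and
$$B_m(u)=-\frac1{m!}\nabla F(x)^{-1}\nabla^mF(x)[u,\dots,u].$$
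Counting the pairs $(i,k)$ with $ik\le M$ and $i\le\nu$ in two ways gives
$$D_\nu(M):=\sum_{i=1}^{\nu}\left\lfloor \frac Mi\right\rfloor=\sum_{k=1}^M\min\left(\nu,\left\lfloor\frac Mk\right\rfloor\right). \tag{2}$$
We write $D(M)=D_M(M)$, which is Dirichlet's divisor sum.

### 3.2. New Directions

A high order term of (1) is not very sensitive to its arguments, so it seldom needs to be recomputed.

**Definition 2.** A *schedule* is a family of sets $T_1,\dots,T_M\subset\{1,\dots,M\}$ such that $T_k$ meets every block of $k$ consecutive integers in $\{1,\dots,M\}$. For $j\ge k$, let $t_k(j)$ be the largest element of $T_k$ not exceeding $j$. The *lazy directions* are $u_1=d_N$ and

$$\boxed{u_{j+1}=d_N+\sum_{k=1}^{j}B_{k+1}\big(u_{t_k(j)}\big),\qquad j=1,\dots,M} \tag{3}$$

In the *divisor schedule*, $T_k$ consists of the multiples of $k$.

Each $u_{j+1}$ satisfies a relation (1), and only $\nabla F(x)$ is factorized. The divisor schedule gives
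$$
\begin{aligned}
u_2&=d_N+B_2(u_1)=d_C,\\
u_3&=d_N+B_2(u_2)+B_3(u_2),\\
u_4&=d_N+B_2(u_3)+B_3(u_2)+B_4(u_3).
\end{aligned}
$$
Here $u_3$ is direction (3) of [11], and $u_4$ is the first direction to reuse a contraction.

**Remark 2.** Refreshing derivative tensors at reduced rates across iterations is a known device in regularized Taylor methods [4], [10]. In (3), the stored objects are vectors, and they are reused within one iteration.

### 3.3. Convergence

**Theorem 1.** *Let $F$ be a $C^{p+1}$ map between Banach spaces, defined near a root $x^*$ at which $\nabla F(x^*)$ is invertible. For every schedule and $1\le j\le p$,*
$$\|x+u_j-x^*\|=\mathcal O(\|x-x^*\|^{j+1}).$$

*Proof.* Let $\varepsilon=\|h\|$. The case $j=1$ is Newton's method. Assume the estimate up to some $j\le M$. Taylor's formula gives
$$h=d_N+\sum_{k=1}^jB_{k+1}(h)+\mathcal O(\varepsilon^{j+2}).$$
On a ball of radius $\mathcal O(\varepsilon)$ about $0$, the map $B_{k+1}$ has Lipschitz constant $\mathcal O(\varepsilon^k)$. Since $t_k(j)\ge j-k+1$,
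$$B_{k+1}(u_{t_k(j)})-B_{k+1}(h)=\mathcal O(\varepsilon^{k+t_k(j)+1})=\mathcal O(\varepsilon^{j+2}).$$
Hence $u_{j+1}-h=\mathcal O(\varepsilon^{j+2})$. □

### 3.4. Per Iteration Cost

**Proposition 1.** *For all $n\ge1$ and $p\ge2$,*
$$K(n,p)\le D(M)\qquad\text{and}\qquad K(n,p)\le D_n(M)+4M/\sqrt n .$$

*Proof.* The divisor schedule uses $\lfloor M/k\rfloor$ contractions of order $k+1$. This gives the first bound.

For the second, we change the treatment of each $k\le M/n$. Put $\lambda=\lceil\sqrt{M/k}\,\rceil$ and $\tau=k\lambda$. For $j<\tau$, we keep the divisor schedule. If $\tau\le M$, we compute the matrix $G=\nabla B_{k+1}(u_\tau)$ with $n$ contractions. For $j\ge\tau$, we replace the $k$-th term of (3) by
$$B_{k+1}(u_t)+G(u_j-u_t),\qquad t=\tau\lfloor j/\tau\rfloor .$$
On the segment from $u_t$ to $h$ we have $\nabla B_{k+1}-G=\mathcal O(\varepsilon^{k-1}\varepsilon^{\tau+1})$. The new term therefore differs from $B_{k+1}(h)$ by
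$$\mathcal O(\varepsilon^{k+\tau}\varepsilon^{t+1})+\mathcal O(\varepsilon^k\varepsilon^{j+1})=\mathcal O(\varepsilon^{j+2}),$$
because $t+\tau>j$. The induction of Theorem 1 is unchanged.

Order $k+1$ now costs at most $\lambda+n+M/\tau-1\le n+2\sqrt{M/k}$ contractions. We conclude with (2) and $\sum_{k\le M/n}k^{-1/2}\le2\sqrt{M/n}$. □

## 4. Lower Bounds

We answer the queries one after another, moving the root while preserving all previous answers. Hiding a perturbation in unexplored directions is a classical idea for matrix-vector products [14]. The passage from one starting point to a single hard function follows Brent, Winograd and Wolfe [1] and Colbrook [3]. The specific point here is that a contraction imposes only two linear conditions on our perturbation, however many arguments it has.

### 4.1. Invisible Perturbations

Fix a unit vector $e$. The *shadow* of a query $(v_1,\dots,v_m)$ is the vector
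$$s=\sum_{i=1}^m\Big(\prod_{l\ne i}\langle e,v_l\rangle\Big)v_i .$$

**Lemma 1.** *Let $V$ be the span of the shadows of $r$ queries of order $m\ge2$. Let $h\in\mathbb R^n$, and let $W$ be a subspace with $2r+\dim W+2\le n$. There are unit vectors $a$ and $b$, with $b\perp W$ and $b\perp h$, such that*
$$\Delta(y)=\langle e,y\rangle^{m-1}\langle a,y\rangle\langle b,y\rangle$$
*satisfies $\nabla^m(\nabla\Delta)[v_1,\dots,v_m]=0$ for each of the $r$ queries, and*
$$\nabla\Delta(h)=\sigma b,\qquad \sigma=\langle e,h\rangle^{m-1}\operatorname{dist}(h,V).$$

*Proof.* Choose a unit vector $a\perp V$ with $\langle a,h\rangle=\operatorname{dist}(h,V)$. The polynomial $\Delta$ has $m+1$ linear factors, and differentiation along $v_1,\dots,v_m$ leaves one of them. Sorting the terms by the remaining factor gives
$$\nabla^m(\nabla\Delta)[v_1,\dots,v_m]=(m-1)!\,\big(\langle a,s\rangle b+\langle b,s\rangle a\big)+\gamma(a,b)\,e,$$
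where $\gamma$ is a bilinear form depending on the query.

We require $b$ to be orthogonal to $V$, $W$ and $h$, and to satisfy the $r$ equations $\gamma(a,b)=0$. These are at most $2r+\dim W+1<n$ homogeneous linear conditions, so a unit solution exists. The formula for $\nabla\Delta(h)$ follows from $\langle b,h\rangle=0$. □

We use the lemma with $h=x^*-x$. Let $\chi\in C_c^\infty(\mathbb R^n)$ be equal to $1$ near $x$ and near $x^*$, and put
$$\tilde f=f+t\,\chi\,\Delta(\cdot-x).$$
Among the derivatives of $F$ at $x$, only the one of order $m$ changes, and the $r$ answers of that order are preserved.

Suppose that $f,\tilde f\in\mathcal F_n$ and $t\sigma\ge0$, and let $x+\tilde h$ be the new root. Since $\nabla\tilde f(x^*)=t\sigma b$, we have $\tilde h-h=-t\sigma A^{-1}b$, where $A$ is an average of Hessians of $\tilde f$. As $b$ is orthogonal to $h$ and to $W$,
$$\frac{t\sigma}2\le\|\tilde h-h\|\le2t\sigma,\qquad \operatorname{dist}(\tilde h,W)\ge|\langle b,\tilde h\rangle|\ge\frac{t\sigma}2 . \tag{4}$$

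### 4.2. The Adversary

We allow the queries to come in *groups*, all queries of a group being fixed before any of them is answered. Every method has this form, with groups of size one.

Fix an integer $\nu\ge1$. During a run, an order $m\in\{2,\dots,p\}$ is *live* as long as fewer than $\nu$ contractions of order $m$ have been asked. We attach to the run integers $\alpha_m$, initially equal to $1$, and put

$$\boxed{\alpha=\min_{m\text{ live}}\,(\alpha_m+m-1)}$$

with $\min\emptyset=\infty$. When a group is asked, each order $m$ occurring in it receives, as its new $\alpha_m$, the value that $\alpha$ had before the group.

Initially $\alpha=2$. By induction on the groups, $\alpha$ never decreases, and $\alpha_m\le\alpha$ for every live $m$.

**Proposition 2.** *Consider a method of convergence order $q>p$ whose groups contain at most $g$ contractions of order $\le p$. Suppose that $n\ge(g+2)(\nu-1)+2$. Then there are $f\in\mathcal F_n$ and points $x_k\to x^*$, $x_k\ne x^*$, such that the run from each $x_k$ ends with $\alpha\ge p+1$.*

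*Proof.* We write $\|\cdot\|_{C^l}$ for the largest supremum of the operator norms of the derivatives of order at most $l$.

*Step 1: one starting point.* Let $\bar f$ be smooth, with $\|\nabla^2\bar f-I\|\le\frac14$ everywhere, and let $\bar x$ be its minimizer. Let $\chi\in C_c^\infty$ be equal to $1$ near $\bar x$, let $l\ge2$, and let $0<\eta\le\frac18$.

We claim that there is $\bar c>0$ with the following property. For every small $\varepsilon>0$ and every $x$ with $\|x-\bar x\|=\varepsilon$, some function $f=\bar f+\chi\theta$, with $\theta$ a polynomial, satisfies
$$\|f-\bar f\|_{C^l}\le\eta,\qquad\|x^*-\bar x\|\le\varepsilon/2,$$
and the run from $x$ ends with
$$\alpha\ge p+1\qquad\text{or}\qquad\|x^+-x^*\|\ge\bar c\,\varepsilon^p. \tag{5}$$

Choose $\rho\in(0,1]$ such that $\|\rho\chi\Delta(\cdot-x)\|_{C^l}\le\eta/(p\nu)$ for all $m\le p$, all unit vectors $e,a,b$ and all $x$ with $\|x-\bar x\|\le1$. We shall make at most $p\nu$ perturbations, each with $0<t\le\rho$. All the functions met will therefore lie in $\mathcal F_n$.

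Take $\varepsilon\le\frac12$ so small that $\chi=1$ on the ball of radius $2\varepsilon$ about $\bar x$. Put $e=(\bar x-x)/\varepsilon$, and let $V_m$ be the span of the shadows of the past queries of order $m$. We maintain a function $f$ that agrees with all past answers, and a constant $c$, such that
$$\|h-\varepsilon e\|\le\varepsilon/2,\qquad\operatorname{dist}(h,V_m)\ge c\,\varepsilon^{\alpha_m}\quad\text{for all live }m. \tag{6}$$
Initially $f=\bar f$ and $c=1$.

Suppose that a group is asked. If none of its orders is live afterwards, we answer with the current $f$, and (6) persists.

Otherwise, let $W$ be the sum of the updated spaces $V_m$, over the orders of the group that remain live. Then $\dim W\le g(\nu-1)$. Let $\alpha$ denote the value before the group, and let $\mu$ be an order attaining it. Lemma 1 applies to the past queries of order $\mu$, of which there are at most $\nu-1$. By (6),
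$$\sigma\ge(\varepsilon/2)^{\mu-1}c\,\varepsilon^{\alpha_\mu}\ge2^{-p}c\,\varepsilon^\alpha .$$
Put $c'=2^{-p-1}\rho c\le c/8$, and choose $t\in(0,\rho]$ with $t\sigma=2c'\varepsilon^\alpha$. We perturb $f$ accordingly, and then answer the group.

By (4), the root moves by at most $4c'\varepsilon^\alpha$, and $\operatorname{dist}(\tilde h,W)\ge c'\varepsilon^\alpha$. This is the second part of (6), with constant $c'$, for the live orders of the group. For any other live order, $\alpha_m\le\alpha$ gives
$$\operatorname{dist}(\tilde h,V_m)\ge c\,\varepsilon^{\alpha_m}-4c'\varepsilon^\alpha\ge c'\varepsilon^{\alpha_m}.$$
All the moves together amount to at most $4\varepsilon^2\sum_{i\ge1}8^{-i}\le\varepsilon/2$. So the first part of (6) also persists.

There are at most $(p-1)(\nu-1)$ such perturbations. The whole exchange is thus the run of the method on one function of $\mathcal F_n$, and it terminates.

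If it ends with $\alpha\le p$, we make one more perturbation of the same kind, with $W=\{0\}$. The functions before and after it give the same run and the same output. By (4), their roots are at least $c'\varepsilon^p$ apart. One of the two functions therefore satisfies (5), with $\bar c=\frac12(2^{-p-1}\rho)^{p\nu}$.

*Step 2: a single function.* We may assume $q\le p+1$. Start from $f_0(y)=\frac12\|y\|^2$ and $\eta_1=\frac18$, and write $x_k^*$ for the minimizer of $f_k$.

At stage $k$, apply Step 1 with $\bar f=f_{k-1}$, $l=k+1$, $\eta=\eta_k$, and a cutoff $\chi$ that vanishes near $x_1,\dots,x_{k-1}$. Once $\bar c$ is known, choose a sufficiently small $\varepsilon_k\le1/k$ with $\bar c\,\varepsilon_k^p\ge(k+1)\varepsilon_k^q$. Choose $x_k$ at distance $\varepsilon_k$ from $x_{k-1}^*$, let $f_k$ be the resulting function, and set
$$\eta_{k+1}=\min(\eta_k/2,\ \varepsilon_k^{p+1}/16).$$

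Since $\sum\eta_k\le\frac14$, all the Hessians stay within $\frac14$ of $I$. For $j>k$, strong convexity gives
$$\|x_j^*-x_k^*\|\le2\sum_{i>k}\eta_i\le\varepsilon_k^{p+1}/4 .$$
Hence $\varepsilon_k/4\le\|x_k-x_j^*\|\le2\varepsilon_k$ for $j\ge k$. In particular, the required cutoffs exist at every stage.

The $f_k$ converge with all their derivatives to some $f\in\mathcal F_n$, whose minimizer satisfies the same inequalities. The functions $f$ and $f_k$ have the same derivatives at $x_k$, so they give the same run from $x_k$. If this run ends with $\alpha\le p$, then
$$\|x_k^+-x^*\|\ge(k+1)\varepsilon_k^q-\varepsilon_k^{p+1}/4\ge k\,2^{-q}\|x_k-x^*\|^q .$$
The method has convergence order $q$ on $f$, so this happens for finitely many $k$ only. We discard those indices. □

### 4.3. The Optimal Number of Contractions

**Theorem 2.** *Let $n,p\ge2$ and $\nu=\lfloor(n+1)/3\rfloor$. For every method of convergence order $q>p$, there are $f\in\mathcal F_n$ and points $x_k\to x^*$ such that the run from each $x_k$ uses at least*
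$$\min\left(\nu,\left\lfloor\frac{p-1}{m-1}\right\rfloor\right)$$
*contractions of order $m$, simultaneously for $m=2,\dots,p$. Consequently,*

$$\boxed{K(n,p)=\sum_{k=1}^{p-1}\left\lfloor\frac{p-1}k\right\rfloor\qquad\text{if }n\ge3p-4}$$

*Moreover, for all $n\ge1$ and $p\ge2$, with an absolute implied constant,*

$$\boxed{K(n,p)=p\ln\min(n,p)+\mathcal O(p)}$$

*Proof.* Apply Proposition 2 with $g=1$. Consider one of the resulting runs, and let $r_m$ be its number of contractions of order $m$.

If $r_m<\nu$, then $m$ is live throughout the run. Each query of order $m$ then raises $\alpha_m$ by at most $m-1$. At the end,
$$p+1\le\alpha\le\alpha_m+m-1\le1+(r_m+1)(m-1).$$
Thus $r_m+1>(p-1)/(m-1)$, which proves the first assertion.

By (2), $K(n,p)\ge D_\nu(M)$. If $n\ge3p-4$, then $\nu\ge M$, and Proposition 1 gives equality. Finally, $D_i(M)=M\ln\min(i,M)+\mathcal O(M)$ uniformly in $i\ge1$, and $\nu\ge n/4$. The last formula follows from Proposition 1. For $n=1$, it only asserts the upper bound. □

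**Remark 3.** For $n\ge3p-4$, the divisor schedule is optimal for each derivative order separately. It therefore minimizes the worst-case cost for any nonnegative prices attached to the orders. This includes the prices of about $5^m$ evaluations of $F$ used in [11], although with those prices the highest orders dominate the total. In particular, for $n\ge5$, no quartic method can use fewer contractions of order two, or fewer of order three, than direction (3) of [11].

**Remark 4.** Shamanskii's multipoint method [15] reaches convergence order $p+1$ with $p-1$ additional values of $F$. Restricting all evaluations to the current point therefore multiplies the number of additional vector evaluations by $\ln\min(n,p)+\mathcal O(1)$, compared with that method.

### 4.4. Taylor Mode

Taylor mode differentiation along a line yields all lower order terms together with the highest one [8], [17]. It is then natural to charge for them jointly.

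A *sweep of degree $m\ge2$* is a group containing one contraction of each order $2,\dots,m$. This covers a Taylor expansion along a line, and also the evaluation of a whole relation (1). Let a sweep of degree $m$ cost $\varphi(m)$, where $\varphi$ is positive and nondecreasing. Define
$$C(0)=0,\qquad C(L)=\varphi(L+1)+\min_{\substack{i+j=L-1\\ i,j\ge0}}\big(C(i)+C(j)\big).$$

**Theorem 3.** *Let $p\ge2$ and $n\ge(p+1)C(M)/\varphi(2)+2$. Among methods of convergence order $p+1$ whose queries are sweeps, the least worst-case cost is exactly $C(M)$. It is attained by lazy directions, with sweeps along lines. For $\varphi(m)=m$,*
$$C(M)=M+\sum_{i=1}^M\lceil\log_2(i+1)\rceil=p\log_2p+\mathcal O(p).$$

*Proof.* Call a sequence of positive integers $\kappa_1,\dots,\kappa_L$ *admissible* if every block of $k$ consecutive entries contains an entry $\ge k$. A nonempty sequence is admissible exactly when it has an entry $\ge L$ with an admissible sequence on each side. By induction, the minimum of $\sum_i\varphi(\kappa_i+1)$ over admissible sequences of length $L$ is $C(L)$.

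Given an admissible sequence of length $M$, the sets $T_k=\{i:\kappa_i\ge k\}$ form a schedule. One sweep of degree $\kappa_i+1$ along each $u_i$ supplies all the terms of (3). Theorem 1 then gives the upper bound.

For the lower bound, apply Proposition 2 with $g=p-1$ and $\nu=\lceil C(M)/\varphi(2)\rceil$, and consider one of the resulting runs. If it has at least $\nu$ sweeps, it costs at least $C(M)$. Otherwise all orders stay live.

Each sweep contains order two, so it raises $\alpha$ by at most one. Hence, for each $i=1,\dots,M$, some sweep is asked while $\alpha=i+1$. Let $\kappa_i+1$ be the largest degree of such a sweep.

Suppose that $\kappa_i,\dots,\kappa_{i+k-1}$ are all smaller than $k$. Then order $k+1$ is never asked while $i+1\le\alpha\le i+k$. During that period $\alpha_{k+1}\le i$, so $\alpha$ can never pass $i+k\le p$. This contradicts $\alpha\ge p+1$ at the end. The sequence is therefore admissible, and the run costs at least $C(M)$.

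For $\varphi(m)=m$, the recursion shows that $C(M)-M$ is the least sum of subtree sizes in a binary tree with $M$ nodes. This sum equals the sum of the depths, the root having depth one. It is smallest when the levels are filled in order, which gives the formula. □

For $p=8$ and $\varphi(m)=m$, the optimal degrees are $2,4,2,8,2,4,2$. This pattern is familiar from Kiełbasiński's binary cascade for iterative refinement [13].

### 4.5. Illustration

Table 1 compares the optimal values in large dimension with the full recursion $u_{j+1}=d_N+\sum_{k\le j}B_{k+1}(u_j)$.

| Convergence order $p+1$ | 3 | 4 | 5 | 6 | 9 | 17 |
|---|---|---|---|---|---|---|
| Contractions, full recursion | 1 | 3 | 6 | 10 | 28 | 120 |
| Contractions, optimal | 1 | 3 | 5 | 8 | 16 | 45 |
| Sum of sweep degrees, full recursion | 2 | 5 | 9 | 14 | 35 | 135 |
| Sum of sweep degrees, optimal | 2 | 5 | 8 | 12 | 24 | 64 |

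Table 1: Differentiation work beyond Newton's direction

## 5. The Cost of the Extrapolations

Let $f$ now be a polynomial of degree at most three. Only contractions of order two matter, and the lazy directions use $p-1$ of them. The extrapolations $\hat d_2$ and $\hat d_3$ also use $p-1$. This pattern does not continue.

**Theorem 4.** *Let $p\ge4$. For cubic $f$ with $\nabla F(x)$ invertible, $\hat d_p$ can be computed with at most $2p\log_2p$ contractions. Conversely, suppose that $n\ge p+p\log_2p$. A deterministic algorithm with the information of Definition 1 that returns $\hat d_p$ exactly, for every cubic $f$ with $\nabla F(x)=I$, uses in the worst case at least*

$$\boxed{\tfrac14(p-2)\log_2(p-2)}$$

*contractions of order two.*

The upper bound is on-line multiplication, due to Fischer and Stockmeyer [7] and developed for power series by van der Hoeven [9]. The last step of the lower bound is a counting argument over time windows, of the kind used for harmonic broadcasting [6].

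*Proof.* We write $uv$ for the symmetric product of two vectors, and $S^2E$ for the span of these products over a subspace $E$. We regard $\beta=-\frac12\nabla F(x)^{-1}\nabla^2F(x)$ as a linear map on $S^2\mathbb R^n$. Then
$$h_1=d_N,\qquad h_i=\beta(P_i),\qquad P_i=\sum_{j=1}^{i-1}h_jh_{i-j}\quad(i\ge2).$$

*Upper bound.* The pairs of positive indices are tiled by the squares $[L,2L)\times[iL,(i+1)L)$, with $L$ a power of two and $i\ge1$, together with their mirror images for $i\ge2$. Such a square involves only vectors $h_j$ with $j<(i+1)L$, and it contributes only to those with $j\ge(i+1)L$. It can therefore be processed in time.

Its contribution is a product of two vector polynomials with $L$ coefficients each, which interpolation gives from $2L-1$ contractions. The mirror image is free by symmetry. There are at most $\log_2p$ relevant values of $L$, and fewer than $p/L$ squares for each. This proves the bound.

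*An extension step.* For the lower bound, take $\nabla F(x)=I$ and $d_N=e\neq0$. The possible maps $\beta$ are those for which $\langle\beta(uv),y\rangle$ is symmetric in $u,v,y$.

Suppose that $\beta$ takes its values in a subspace $E$. Let $Q\subset S^2E$ be a subspace, let $P\in S^2E\setminus Q$, and let $w\perp E$ be a unit vector. Choose a symmetric matrix $A$ with range in $E$ such that the linear form $uv\mapsto\langle Au,v\rangle$ vanishes on $Q$ and equals $1$ at $P$. Add to $\beta$ the map
$$uv\mapsto\langle Au,v\rangle w+\langle w,u\rangle Av+\langle w,v\rangle Au .$$
This preserves the symmetry, leaves $\beta$ unchanged on $Q$, and adds $w$ to $\beta(P)$. The new values lie in $E+\mathbb Rw$.

*The answers.* Suppose that the algorithm always uses fewer contractions of order two than stated. We ignore queries that depend linearly on earlier ones, since their answers are forced. Let the others be $u_1v_1,\dots,u_Rv_R$, and let $Q_j$ be the span of the first $j$.

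Start from $\beta=0$ and $E_0=\mathbb Re$. At query $j$, put $E_j^-=E_{j-1}+\operatorname{span}(u_j,v_j)$. Apply the extension step to $(E_j^-,Q_{j-1},u_jv_j)$, put $E_j=E_j^-+\mathbb Rw$, and answer. The answer lies in $E_j\setminus E_j^-$. We shall use at most $3R+p\le n$ dimensions in all.

*All of $P_2,\dots,P_p$ lie in $Q_R$.* Otherwise, let $P_i$ be the first exception, and apply the extension step to $(E_R,Q_R,P_i)$. The answers and $h_1,\dots,h_{i-1}$ are unchanged, while $h_i$ leaves $E_R$.

If $i<p$, the new tensor $P_{i+1}$ is $2h_1h_i$ plus an element of $S^2E_R$. It is thus outside $S^2E_R$, which contains $Q_R+\mathbb RP_i$. We may therefore repeat the step with $(E_R+\mathbb Rw,\ Q_R+\mathbb RP_i,\ P_{i+1})$, and so on up to $P_p$.

The last extension changes $h_p$, but neither $h_1,\dots,h_{p-1}$ nor the answers. Two functions then give the same output and different values of $\hat d_p$, a contradiction.

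*The $h_i$ appear in order.* Let $t_1=0$, and for $i\ge2$ let $t_i$ be the least $j$ with $P_i\in Q_j$. Since $P_2\ne0$, we have $t_2\ge1$.

Suppose that $t_1<\dots<t_i$, with $i\ge2$. Then $h_i$ is a combination of the first $t_i$ answers in which the last coefficient is nonzero. So $h_i\in E_{t_i}\setminus E_{t_i}^-$, whereas $h_1,\dots,h_{i-1}\in E_{t_i}^-$. If $i<p$, it follows that $P_{i+1}\notin S^2E_{t_i}^-$. This space contains $Q_{t_i}$, so $t_{i+1}>t_i$.

By induction, $h_1,\dots,h_p$ are independent, and $h_i,\dots,h_p$ are independent modulo $E_{t_i}^-$ for $i\ge2$.

*Windows.* For $2\le i\le p-1$, let
$$Z_i=\operatorname{span}\{u_j,v_j:\ t_i<j\le t_{i+1}\}.$$
Choose a linear form $\ell$ that vanishes on $E_{t_i}^-$ and on $h_{i+1},\dots,h_p$, with $\ell(h_i)=1$. For $k\ge1$ with $i+k\le p$, write $P_{i+k}=\sum_{j\le t_{i+k}}c_ju_jv_j$. Applying the linear map $uv\mapsto\ell(u)v+\ell(v)u$ gives
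$$2h_k=\sum_{t_i<j\le t_{i+k}}c_j\big(\ell(u_j)v_j+\ell(v_j)u_j\big).$$
Consequently, for every interval $I\subset\{2,\dots,p-1\}$, the space $Z_I=\sum_{i\in I}Z_i$ contains $h_1,\dots,h_{|I|}$.

Put $\delta(I)=\sum_{i\in I}\dim Z_i-\dim Z_I$. If $I$ is split into two intervals $I'$ and $I''$, then
$$\delta(I)=\delta(I')+\delta(I'')+\dim(Z_{I'}\cap Z_{I''})\ge\delta(I')+\delta(I'')+\min(|I'|,|I''|).$$
We claim that $\delta(I)\ge\frac L2\log_2L-L+1$ when $|I|=L$. This holds for $L=1$. For $L\ge2$, split $I$ as evenly as possible. Induction and the convexity of $y\log_2y$ give
$$\delta(I)\ge\frac L2\log_2\frac L2-L+2+\frac{L-1}2\ge\frac L2\log_2L-L+1 .$$
For the whole interval, $L=p-2$ and $\dim Z_I\ge L$. Hence
$$2R\ge\sum_i\dim Z_i\ge\tfrac12(p-2)\log_2(p-2),$$
contrary to the assumption. □

**Remark 5.** Each relation (1) uses one contraction of order two. In the dimensions of Theorem 4, producing $\hat d_p$ as a linear combination of such directions therefore takes $\Omega(p\log p)$ relations. The theorem makes no claim about approximations of $\hat d_p$.

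**Remark 6.** Consider a real bilinear algorithm that multiplies two power series on-line, so that it outputs coefficient $k$ before reading the inputs of index $k+1$. Running it with $\beta$ in place of multiplication computes the $h_i$. It must therefore use $\Omega(p\log p)$ multiplications for $p$ coefficients, even though linear combinations are free. Off-line, $2p-1$ multiplications suffice. The classical on-line lower bounds [16] concern running time on restricted machines instead.

## 6. Research Perspectives

### 6.1. Small Dimensions

Theorem 2 and Proposition 1 place $K(n,p)$ between $D_{\lfloor(n+1)/3\rfloor}(M)$ and $D_n(M)+4M/\sqrt n$. We have not determined its exact value for $n<3p-4$, nor the least dimension in which the divisor schedule is optimal.

### 6.2. Extrapolations and Memory

The two bounds of Theorem 4 differ asymptotically by a factor of eight, and the sharp constant remains open. Our model also excludes contractions saved from earlier iterates. It would be useful to know how much they can reduce the count.

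To conclude, the first family of Kchouk and Dussault already contains directions that are optimal among all deterministic one-point methods without memory, as soon as $n\ge3p-4$. They are obtained by recomputing the term of order $m$ once every $m-1$ steps. In those dimensions, neither additional factorizations nor other adaptive rules can lower the number of contractions.

## References

[1] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.*, **20** (1973), 327-341.

[2] R.A. Castro Marín, Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).

[3] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung-Traub conjecture, arXiv:2610.40660 (2026).

[4] N. Doikov, G.N. Grapiglia, On the complexity of lower-order implementations of higher-order methods, arXiv:2510.07992 (2025).

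[5] J.-P. Dussault, High-order Newton-penalty algorithms, *J. Comput. Appl. Math.*, **182**, No. 1 (2005), 117-133.

[6] L. Engebretsen, M. Sudan, Harmonic broadcasting is bandwidth-optimal assuming constant bit rate, *Networks*, **47** (2006), 172-177.

[7] M.J. Fischer, L.J. Stockmeyer, Fast on-line integer multiplication, *J. Comput. System Sci.*, **9** (1974), 317-331.

[8] A. Griewank, A. Walther, *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*, SIAM, Philadelphia (2008).

[9] J. van der Hoeven, Relax, but don't be too lazy, *J. Symbolic Comput.*, **34** (2002), 479-542.

[10] A. Kabgani, Multi-rate high-order regularization with an order-$(p-2)$ oracle, arXiv:2611.01819 (2026).

[11] B. Kchouk, J.-P. Dussault, High order Halley type directions, *Int. J. Pure Appl. Math.*, **78**, No. 6 (2012), 815-830.

[12] B. Kchouk, J.-P. Dussault, A new family of high order directions for unconstrained optimization inspired by Chebyshev and Shamanskii methods, *Optimization Online* (2011).

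[13] A. Kiełbasiński, Iterative refinement for linear systems in variable-precision arithmetic, *BIT*, **21** (1981), 97-103.

[14] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153-175.

[15] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York (1970).

[16] M.S. Paterson, M.J. Fischer, A.R. Meyer, An improved overlap argument for on-line multiplication, *SIAM-AMS Proc.*, **7** (1974), 97-111.

[17] S. Tan, K. Miao, A. Edelman, C. Rackauckas, Scalable higher-order nonlinear solvers via higher-order automatic differentiation, arXiv:2501.16895 (2025).

[18] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs (1964).

[19] H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, *SIAM J. Numer. Anal.*, **11** (1974), 934-949.
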